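# Safe non-smooth black-box optimization beyond smoothed stationarity, with application to global policy search

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a Lipschitz function under Lipschitz constraints, without convexity or smoothness, when only noisy values are observed and every measurement must be feasible. The known guarantee in this setting concerns a smoothed problem, whose stationary points can be spurious. We give a safe algorithm with a guarantee for the original problem. Near its output there is no descent flow, however irregular, that moves away from the active constraints and compresses volume at rate at most $\kappa$. Goldstein stationarity excludes only the constant flows. No constraint qualification is needed. The number of measurements is linear in $\kappa$ and in the dimension for exact values, and cubic for noisy values, and we prove that these powers are optimal. As an application, we safely find globally optimal policies for a class of unknown non-smooth plants.

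## 1. Introduction

**Motivation.** When a controller is tuned on hardware, each trial returns noisy values of the cost and the constraints, and no trial may violate the constraints. Contacts, saturations and dead zones make these functions non-smooth as well as non-convex. Usmanova, Krause and Kamgarpour (2020) proposed a safe method that reaches an approximate KKT point of a *smoothed* version of such a problem. They left open what can be guaranteed for the problem itself. The difference matters: Section 5 gives a two-step control problem with a single local minimum, in which smoothing creates a spurious one however small the smoothing radius is.

**Related work.** Safe Bayesian optimization (Sui et al., 2015) seeks the best safely reachable point, at a cost that can be exponential in the dimension. Local safe methods use log barriers (Usmanova et al., 2020, 2024) or duality (Usmanova and Levy, 2025). The first of these needs a lower bound on the gradient of the smoothed constraint near the boundary, and the other two need smoothness.

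Without safety, the standard goal for Lipschitz functions is Goldstein stationarity (Zhang et al., 2020; Cutkosky et al., 2023; Kornowski and Shamir, 2024). A small smoothed gradient implies it (Lin et al., 2022). Constrained versions are studied by Grimmer and Jia (2023) and Buzaglo and Kornowski (2026). Natural stronger goals, such as approaching a point with a small subgradient or being nearly optimal in a neighborhood, require exponentially many queries (Kornowski and Shamir, 2022; Kornowski et al., 2024). Table 1 compares our result with the closest upper bounds.

Our tools come from sampling, and the closest work is Zhang, Liang and Charikar (2017). They bound hitting times of Langevin dynamics on a known domain by a restricted Cheeger constant. They show that this constant is stable under bounded perturbations, and they bound it from below through the divergence of a smooth vector field. We use both ideas. What we add is safety under unknown noisy constraints, the optimal dependence on compression and dimension, and the consequences for non-smooth problems.

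Our Markov chain is the proximal sampler (Lee et al., 2021; Chen et al., 2022), with a rejection step based on concentration as in Gopi et al. (2022) and Fan et al. (2023). Stationarity of distributions is studied for smooth potentials by Balasubramanian et al. (2022) and Chewi and Wibisono (2026). Abbasi-Yadkori et al. (2017) sample from volume-preserving images of convex bodies.

| | Kornowski and Shamir (2024) | Grimmer and Jia (2023) | Usmanova et al. (2020) | **This work**, $\kappa=d/r$ |
|---|---|---|---|---|
| Constraints | None | Lipschitz | Lipschitz, with a qualification | Lipschitz |
| Feedback | Two-point values | Exact values and gradients | One-point noisy values | One-point noisy values |
| Safety | – | Iterates only | All measurements | All measurements |
| Optimality condition | Goldstein | Goldstein Fritz John | KKT for the smoothed problem | No safe descent flow |
| Oracle calls | $O\big(\frac{d}{r\varepsilon^3}\big)$ | $\tilde O\big(\frac1{r\varepsilon^3}\big)$ | $\tilde O\big(\frac{d^3}{\varepsilon^9}\big)$ | $\tilde O\big(\frac{d}{r\varepsilon^3}+\frac{\sigma^2d^3}{r^3\varepsilon^5}\big)$ |

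*Table 1: Upper bounds in dimension $d$, at radius $r$, accuracy $\varepsilon$ and noise level $\sigma$.*

**Our contributions.** We define *flow stationarity*, a necessary condition for local optimality in the original problem, and prove three results about it.

1. It can be reached safely for every Lipschitz problem with a strictly feasible start (Theorem 1). The output is then a Goldstein Fritz John point in all volume-preserving bi-Lipschitz coordinates at once (Corollary 1).
2. Our bound is optimal up to logarithms and a factor $L^2/\varepsilon^2$, where $L$ is the Lipschitz constant, even among algorithms that ignore safety (Theorem 2).
3. If the problem is convex in unknown, possibly non-smooth coordinates with a regular volume element, the method reaches a global optimum (Theorem 3).

## 2. Problem statement

**Notations and definitions.** The norm $\|\cdot\|$ is Euclidean, and $\tilde O$ hides logarithmic factors. Gradients of Lipschitz functions are taken almost everywhere (a.e.). The Goldstein subdifferential $\partial_rf(x)$ is the convex hull of the Clarke subgradients of $f$ at points within distance $r$ of $x$. For a bounded measurable field $v$ on an open set $U$, the inequality $\operatorname{div}v\ge-\kappa$ means that

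$$\int\langle\nabla\varphi,v\rangle\le\kappa\int\varphi\quad\text{for all Lipschitz }\varphi\ge0\text{ with compact support in }U.\tag{1}$$

For smooth $v$, this says that the flow of $v$ shrinks volumes at exponential rate at most $\kappa$.

**Problem formulation.** Given unknown $L$-Lipschitz functions $f^0,\dots,f^m:\mathbb R^d\to\mathbb R$, we consider

$$\min_x f^0(x)\quad\text{subject to}\quad f^i(x)\le0,\quad i=1,\dots,m.\tag{2}$$

Put $f^c=\max_{i\ge1}f^i$, $D=\{f^c\le0\}$ and $f^*=\inf_Df^0$. Fix a radius $r>0$, a slope $\varepsilon\in(0,L]$, a compression rate $\kappa\ge0$ and a failure probability $\delta\in(0,1)$. We write

$$\eta=\varepsilon r,\qquad\bar\kappa=\kappa+d/r.$$

**Assumption 1.** We know $L$, a number $\Delta$ and a point $x_0$ with $f^c(x_0)\le-\eta/4$ and $f^0(x_0)-f^*\le\Delta$.

**Information.** A measurement at $x\in D$ returns $f^i(x)+\xi^i$ for $i=0,\dots,m$. The noise vectors are i.i.d. across measurements. Each $\xi^i$ is zero-mean and $\sigma^2$-sub-Gaussian, with $\sigma\ge0$ known.

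**Goal.** For $x\in D$, let $U(x)=\{y:\|y-x\|<r,\ f^c(y)<0\}$. An index $i\ge1$ is *active* at $y$ if $f^i(y)>-\eta$. The index $0$ is active at $y$ if $f^0(y)>f^0(x)-\eta$. A *safe descent flow* at $x$ is a measurable field $v$ on $U(x)$ such that

$$\|v\|\le1,\tag{F.1}$$
$$\langle\nabla f^i(y),v(y)\rangle\le-\varepsilon\quad\text{for a.e. }y\text{ and all }i\text{ active at }y,\tag{F.2}$$
$$\operatorname{div}v\ge-\kappa.\tag{F.3}$$

We call $x$ *$(r,\varepsilon,\kappa)$-flow-stationary* if no such field exists. Our goal is to find such a point while measuring only at feasible points.

Goldstein stationarity says that a neighborhood of $x$ cannot slide downhill as a rigid body. Flow stationarity says that it cannot drain as a fluid either. For example, $0$ is Goldstein stationary for $-|x|$, but $v(y)=\operatorname{sign}y$ is a descent flow with $\varepsilon=1$ and $\kappa=0$.

A *$(\Lambda,\Gamma)$-chart* is a bi-Lipschitz bijection $\Psi$ of $\mathbb R^d$ that is $\Lambda$-Lipschitz, and for which $\ln|\det\nabla\Psi|$ agrees a.e. with a $\Gamma$-Lipschitz function. Volume-preserving maps have $\Gamma=0$. The derivative $\nabla\Psi$ may be discontinuous. Appendix A proves two properties.

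1) Every local minimizer of (2) that lies in the closure of $\{f^c<0\}$ is flow-stationary for all $r,\varepsilon,\kappa$.

2) Let $\Psi$ be a $(\Lambda,\Gamma)$-chart and $U$ an open set. Let $u$ be a smooth field on $\Psi^{-1}(U)$ with $\|u\|\le1$ and $\operatorname{div}u\ge-\kappa_0$. Then $v(\Psi(q))=\nabla\Psi(q)u(q)/\Lambda$ satisfies $\|v\|\le1$ and $\operatorname{div}v\ge-(\kappa_0+\Gamma)/\Lambda$ on $U$. Moreover, $\langle\nabla f,v\rangle\circ\Psi=\langle\nabla(f\circ\Psi),u\rangle/\Lambda$ a.e. for every Lipschitz $f$.

## 3. Proposed approach

The algorithm estimates no gradients and never searches for a flow. It runs a random walk at low temperature on a potential built from the original functions. Reversibility keeps the walk away from the boundary. If a descent flow exists, the walk must soon reach a better point.

### 3.1 Stage potential

A stage has a center $z$ and a level $t$. With $a=\eta/8$, define

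$$h(x)=\max\{f^0(x)-t,\ f^c(x)+2a\},\qquad\Phi(x)=h(x)+\frac\varepsilon2\|x-z\|.$$

The function $h$ is a shifted improvement function, of the kind used by Grimmer and Jia (2023). The second term confines the walk, as in Ekeland's variational principle. The potential $\Phi$ is $2L$-Lipschitz, and we maintain $h(z)\le0$.

For a sufficiently large absolute constant $C_0$, set

$$\ell=C_0\ln\Big(\frac{2d(m+1)L}{\delta\varepsilon}\Big(1+\frac\Delta\eta\Big)(1+\kappa r)\Big),\qquad\tau=\min\Big\{\frac{\varepsilon}{4\kappa},\frac{a}{4d\ell}\Big\},\qquad\nu=\frac{\tau}{12L\sqrt\ell},$$

$$n=\max\Big\{1,\Big\lceil\frac{32\sigma^2\ell}{\tau^2}\Big\rceil\Big\},\qquad\omega=\frac{\nu^2\varepsilon^2}{512\tau^2},\qquad K=1+\Big\lceil\frac{4a}{\tau\omega}\Big\rceil .$$

Here $\tau$ is the temperature and $\nu$ is the sampling scale. For $\kappa=0$ we read $\varepsilon/(4\kappa)$ as $\infty$.

### 3.2 Zero-th order sampling step

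An *evaluation* at $x$ averages $n$ measurements, giving estimates $\hat F^i(x)$. Substituting them for $f^i(x)$ gives $\hat h(x)$ and $\hat\Phi(x)$.

The procedure $\mathrm{Sample}(y)$ first draws and evaluates a reference point $x'\sim\mathcal N(y,\nu^2I)$. It then makes up to $\lceil10\ell\rceil$ trials. Each trial draws and evaluates a fresh $x\sim\mathcal N(y,\nu^2I)$, and accepts it with probability

$$\min\Big\{1,\ \exp\Big(\frac{\hat\Phi(x')-\hat\Phi(x)}{\tau}-1\Big)\Big\}.$$

The procedure returns the first accepted point together with its evaluation.

> **Algorithm 1: Safe Gibbs descent**
>
> 1. Evaluate at $x_0$. Set $z=x_0$ and $t=\hat F^0(x_0)+\tau/4$.
> 2. Start a stage with $y_1=z$. For $k=1,\dots,K$:
>    - Set $x_k=\mathrm{Sample}(y_k)$.
>    - If $\hat h(x_k)\le-3a/4$, set $z\leftarrow x_k$ and $t\leftarrow t-a/2$, and restart Step 2.
>    - Otherwise draw $y_{k+1}\sim\mathcal N(x_k,\nu^2I)$.
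> 3. Output $z$.
>
> Abort if Sample accepts no trial, or if more than $2+2\Delta/a$ stages are needed.

## 4. Safety and convergence analysis

For the analysis we let the oracle answer at infeasible points too, and show that it is not asked to. In Fact 1 and Lemmas 1 and 2 we fix a stage with $h(z)\le0$ and clip each averaged noise to $[-\tau/4,\tau/4]$. Appendix E removes the clipping.

### 4.1 Safety

Let $\gamma$ be the density of $\mathcal N(0,\nu^2I)$. Define $w(x)=\mathbb E\,e^{-\hat\Phi(x)/\tau}$ and $W=w*\gamma$. Then

$$e^{-1/4}\le w\,e^{\Phi/\tau}\le e^{1/4}.\tag{3}$$

The weight $w$ is integrable because $h\ge\min\{f^*-t,2a\}$. A maximum of noisy values is biased, but as in pseudo-marginal methods (Andrieu and Roberts, 2009), this only changes the invariant density from $e^{-\Phi/\tau}$ to $w$.

An *ideal draw* at $y$ is a trial, consisting of a point and its evaluation, whose law is reweighted by $e^{-\hat\Phi/\tau}$. Its point has density $w(x)\gamma(x-y)/W(y)$.

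**Fact 1.** *The result of $\mathrm{Sample}(y)$ is within total variation distance $4e^{-\ell/2}$ of an ideal draw.*

The proof is in Appendix B. The *ideal chain* is the sequence $x_1,\dots,x_K$ generated by Step 2 with ideal draws and without the restart test. Define

$$G=\{h>-a,\ \Phi<a\},\qquad A=\{h>-a,\ \Phi\ge a\}.$$

A point outside $G\cup A$ triggers a restart. A point of $G$ is far enough from the boundary for the next iteration to be safe.

**Lemma 1.** *There is a number $M_0$ such that each $x_k$ in the ideal chain has density at most $M_0w$, and*

$$M_0\int_Aw\le e^{-d\ell},\qquad M_0\int_Gw\le e^{a/\tau+d\ell}.$$

**Proof sketch.** The chain preserves $w$, so a density bound at the first step persists. Reaching $A$ costs a factor $e^{-a/(2\tau)}$, which outweighs the available volume. Appendix C gives the details.

**Proposition 1.** *Under Assumption 1, with probability at least $1-\delta$, every point measured by Algorithm 1 is strictly feasible.*

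This is proved in Appendix E. It uses no assumption on the gradients of the constraints.

### 4.2 Convergence

**Lemma 2.** *If there is a safe descent flow at $z$, then the ideal chain satisfies $\mathbb P\{x_1,\dots,x_K\in G\}\le e^{-\ell}$.*

**Proof sketch.** Testing (F.3) against $\varphi e^{-\Phi/\tau}$ gives an isoperimetric inequality for $w$ near $G$. Bessel's inequality transfers it to the discrete chain with no loss in the dimension. Hence the chain killed outside $G$ has norm at most $1/(1+\omega)$. Appendix D gives the details.

**Theorem 1.** *Under Assumption 1, Algorithm 1 takes at most*

$$N=O\Big(\ell^6\,\frac{(\Delta+\eta)L^2\bar\kappa}{\varepsilon^3}\Big(1+\frac{\sigma^2\bar\kappa^2}{\varepsilon^2}\Big)\Big)$$

*measurements. With probability at least $1-\delta$, all of them are feasible, and the output $z$ is $(r,\varepsilon,\kappa)$-flow-stationary with $f^c(z)\le-\eta/4$.*

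The proof is in Appendix E.

**Remark.** For $\sigma=0$, $\kappa=d/r$ and $\eta\le\Delta$, the bound is $\tilde O(d\Delta L^2/(r\varepsilon^3))$. This is the rate of Kornowski and Shamir (2024) for unconstrained Goldstein stationarity. With noise, $\kappa=d/r$ and $r=\varepsilon$, it is $\tilde O(d^3/\varepsilon^8)$, compared with $\tilde O(d^3/\varepsilon^9)$ for the smoothed KKT condition of Usmanova et al. (2020).

**Corollary 1.** *Let $x$ be $(r,\varepsilon,\kappa)$-flow-stationary, and let $I=\{0\}\cup\{i\ge1:f^i(x)>-\eta-Lr\}$. Let $\Psi$ be any $(\Lambda,\Gamma)$-chart with $\Gamma\le\kappa\Lambda$ and a $\Lambda'$-Lipschitz inverse. Then there are $\lambda^i\ge0$ with $\sum_{i\in I}\lambda^i=1$ and*

$$\operatorname{dist}\Big(0,\ \sum_{i\in I}\lambda^i\,\partial_{\Lambda'r}(f^i\circ\Psi)\big(\Psi^{-1}(x)\big)\Big)<\Lambda\varepsilon .$$

*Proof.* Let $g$ be the shortest vector in the convex hull of these subdifferentials, and suppose that $\|g\|\ge\Lambda\varepsilon$. The constant field $u=-g/\|g\|$ then satisfies $\langle\nabla(f^i\circ\Psi),u\rangle\le-\Lambda\varepsilon$ a.e. on $\Psi^{-1}(U(x))$ for all $i\in I$. Every index that is active somewhere in $U(x)$ belongs to $I$. So Property 2 turns $u$ into a safe descent flow, a contradiction. ∎

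The identity chart gives the Goldstein Fritz John condition for (2). Under a constraint qualification, this becomes a Goldstein KKT condition as in Grimmer and Jia (2023).

### 4.3 Lower bound

The next theorem shows that the compression of a flow must be paid for, even when the dimension and the ratio $L/\varepsilon$ are only polylogarithmic.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Put*

$$N_*=\frac{\Delta\bar\kappa}{\varepsilon}\Big(1+\frac{\sigma^2\bar\kappa^2}{\varepsilon^2}\Big),\qquad J=1+\lceil\log_2(2+N_*)\rceil,$$

*and suppose that $\min\{d,L/\varepsilon,\Delta/\eta\}\ge CJ^4$. Let the noise be $\mathcal N(0,\sigma^2)$, and let the only constraint be $f^1\equiv-\eta$, so that every point is safe. Suppose a randomized algorithm takes at most $N$ measurements and, for every $L$-Lipschitz $f^0$ satisfying Assumption 1, returns an $(r,\varepsilon,\kappa)$-flow-stationary point with probability at least $2/3$. Then $N\ge N_*/(CJ^{18})$.*

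**Proof sketch.** The objective descends along a random path that turns at every dyadic scale. Each turn is hidden in a narrow cone. Only the next turn affects the observed values, and it changes them by $\tilde O(\varepsilon/\bar\kappa)$. So about $\Delta\bar\kappa/\varepsilon$ turns must be detected through the noise, one after another. Appendix F gives the details.

When $L/\varepsilon$ is polylogarithmic and in the range of Theorem 2, the minimax complexity is therefore $\tilde\Theta(N_*)$, with or without safety. In particular, $d^3$ is necessary under noise already for $\kappa=0$. We do not know whether the remaining factor $L^2/\varepsilon^2$ in Theorem 1 is necessary.

## 5. Application to policy search

Consider iterative tuning of inputs $x=(u_1,\dots,u_T)$ that are added to a fixed feedback law $\pi$:

$$s_j=\phi(s_{j-1})+B\big(\pi(s_{j-1})+u_j\big),\qquad q_j=Hs_j,\qquad j=1,\dots,T.$$

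The initial state is fixed, $\phi$ and $\pi$ are Lipschitz, and the square matrix $HB$ is invertible. The cost and the constraints are convex functions of the outputs $q=(q_1,\dots,q_T)$. The learner knows neither the model nor the states. It sees only noisy cost and constraint values.

As functions of $x$, the cost and constraints need not be even weakly convex. However, $q_j$ equals $HBu_j$ plus a Lipschitz function of the earlier inputs. So $x\mapsto q$ is a block-triangular bi-Lipschitz bijection with constant Jacobian determinant, and its inverse is a chart with $\Gamma=0$. If $B=H=I$, then $\Lambda\le1+\operatorname{Lip}(\phi+\pi)$ for every horizon. With bounded output constraints and a strictly safe start, this is an instance of the following assumption.

**Assumption 2.** For some unknown $(\Lambda,\Gamma)$-chart $\Psi$, all functions $f^i\circ\Psi$ are convex and $\Psi^{-1}(D)$ has diameter at most $R$. Also $f^0(x_0)-f^*\le\Delta$ and $f^c(x_0)\le-\Delta/\varrho<0$ for some $\varrho\ge1$. The numbers $L,\Lambda,\Gamma,R,\Delta,\varrho$ are known.

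**Theorem 3.** *Let Assumption 2 hold, let $0<\alpha<\Delta$, and put $\bar d=d+\Gamma R$. With probability at least $1-\delta$, restarts of Algorithm 1 find a feasible $x$ with $f^0(x)\le f^*+\alpha$, and measure only at feasible points. The number of measurements is*

$$\tilde O\Big(\frac{\varrho^3\,\bar d\,(L\Lambda R)^2}{\alpha^2}\Big(1+\frac{\varrho^2\sigma^2\bar d^{\,2}}{\alpha^2}\Big)\Big).$$

*Proof.* Take $r=\Lambda R$, $\eta=\alpha/(4\varrho)$, $\varepsilon=\eta/r$ and $\kappa=\bar d/r$. The set $D$ has diameter at most $r$ and contains a zero of $f^c$. Hence $\Delta/\varrho\le Lr$, and so $\varepsilon\le L$.

We claim that every flow-stationary $x$ is $\alpha$-optimal. Suppose that $f^0(x)>f^*+\alpha$. Let $x^*$ be a minimizer, put $\theta=\alpha/(2\Delta)$, and let

$$\bar q=(1-\theta)\Psi^{-1}(x^*)+\theta\,\Psi^{-1}(x_0).$$

Convexity gives $f^0(\Psi(\bar q))\le f^*+\alpha/2\le f^0(x)-2\eta$, and $f^i(\Psi(\bar q))\le-2\eta$ for $i\ge1$. The field $u(q)=(\bar q-q)/R$ has divergence $-d/R$ and norm at most one on $\Psi^{-1}(D)$. If $i$ is active at $\Psi(q)$, convexity also gives

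$$\langle\nabla(f^i\circ\Psi)(q),u(q)\rangle\le\frac{f^i(\Psi(\bar q))-f^i(\Psi(q))}R\le-\frac\eta R .$$

By Property 2 there is a safe descent flow at $x$, which proves the claim.

Now use these parameters with $\alpha_j=2^{-j}\Delta$ for $j=1,\dots,\lceil\log_2(\Delta/\alpha)\rceil$, dividing $\delta$ equally among the runs. Start each run at the preceding output. By the claim and Theorem 1, run $j$ satisfies Assumption 1 with gap bound $2\alpha_j$. In that run $\bar\kappa/\varepsilon\le8\varrho\bar d/\alpha_j$. The bounds of Theorem 1 grow geometrically and sum to the stated total. ∎

For comparison, Fatkhullin et al. (2025) solve constrained hidden convex problems with $\tilde O(\alpha^{-3})$ exact subgradients. They need no condition on volumes, but they assume weak convexity and allow constraint violations. Theorem 3 does not cover costs that are non-convex in the outputs, or obstacle constraints. For those, Theorem 1 still applies.

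**Smoothing can fail in this class.** Take the scalar plant $q_j=-2|q_{j-1}|+u_j$ with $q_0=0$ and $T=2$. Let the cost be $\frac15|q_1-1|+|q_2|$ and the constraint be $\|q\|-4\le0$. Then

$$f^0(x)=\tfrac15|u_1-1|+\big|u_2-2|u_1|\big|,$$

a variant of Nesterov's function studied by Gürbüzbalaban and Overton (2012). Its only local minimum is $(1,2)$, with value $0$.

Let $b$ be uniform on the unit disc, so that $\mathbb E|b_1|=\frac4{3\pi}$ and $\mathbb Eb_1^2=\frac14$. For any $0<\nu\le\frac12$, put $f^0_\nu(x)=\mathbb Ef^0(x+\nu b)$. On the lines $u_1=\pm\nu$, symmetry gives

$$f_\nu^0\ge\tfrac15(1-\nu)+\tfrac{4\sqrt5}{3\pi}\nu>\tfrac15+0.74\nu .$$

At $(0,\frac{8\nu}{3\pi})$, the Cauchy–Schwarz inequality gives

$$f^0_\nu\le\tfrac15+\nu\sqrt{\tfrac54-\tfrac{64}{9\pi^2}}<\tfrac15+0.73\nu .$$

Since $f_\nu^0$ is coercive, it attains its minimum over the strip $|u_1|\le\nu$ in the interior. Both $f^0$ and $x\mapsto q$ are $2.5$-Lipschitz. So at this minimizer $\frac1{10}\le f^0<2$, and the smoothed constraint is inactive. Thus, for every $\nu\le\frac12$, the smoothed problem has a local minimum that is at least $\frac1{10}$-suboptimal. By Theorem 3, our method reaches the global optimum to any accuracy.

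## Appendix A. Proof of Properties 1 and 2

We repeatedly use the following observation. If finitely many functions and their maximum are differentiable at a point, then the gradient of the maximum equals the gradient of any function that attains it.

**Property 1.** Suppose that $x$ minimizes $f^0$ over $D\cap V$, where $V$ is a ball around $x$, and that $v$ is a safe descent flow at $x$. Choose a strictly feasible $z$ near $x$ and a small $b\in(0,-f^c(z)/2)$. Put

$$g=\max\{f^0-f^0(z),\ f^c+2b\},\qquad\varphi=\Big(b-g-\frac\varepsilon2\|\cdot-z\|\Big)_+\mathbf 1_V .$$

On $V$ we have $g\ge-L\|z-x\|$, and $\varphi(z)=b>0$. If $b$ and $\|z-x\|$ are small, then $\varphi$ is Lipschitz with compact support in $U(x)$, and on this support every index attaining $g$ is active. So $\langle\nabla\varphi,v\rangle\ge\varepsilon/2$ a.e. on $\{\varphi>0\}$. Now (1) gives $\varepsilon/2\le\kappa(b+L\|z-x\|)$, which fails when $b$ and $\|z-x\|$ are small. ∎

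**Property 2.** Bi-Lipschitz maps preserve null sets, so the chain rule holds a.e. This gives the stated identity, and $\|v\|\le1$ is immediate. Write $|\det\nabla\Psi|=e^\psi$ with $\psi$ being $\Gamma$-Lipschitz. For $\varphi$ as in (1), a change of variables and an integration by parts give

$$\Lambda\int\langle\nabla\varphi,v\rangle=\int\langle\nabla(\varphi\circ\Psi),u\rangle e^\psi=-\int(\varphi\circ\Psi)\big(\operatorname{div}u+\langle\nabla\psi,u\rangle\big)e^\psi\le(\kappa_0+\Gamma)\int\varphi .\qquad∎$$

## Appendix B. Proof of Fact 1

We use Gaussian concentration (Boucheron et al., 2013). If $g$ is $L'$-Lipschitz and $\zeta\sim\mathcal N(0,I)$, then $\mathbb Ee^{s(g(\zeta)-\mathbb Eg)}\le e^{s^2L'^2/2}$ for all real $s$. Consequently $\mathbb P\{g(\zeta)-\mathbb Eg>u\}\le e^{-u^2/(2L'^2)}$ for $u\ge0$.

Let $\mu=\mathbb E\Phi(y+\nu\zeta)$, and for a trial put $Z=e^{(\mu-\hat\Phi(x))/\tau}$. Apply concentration with $L'=2L\nu=\tau/(6\sqrt\ell)$, and recall that $|\hat\Phi-\Phi|\le\tau/4$. Together with Jensen's inequality, this gives

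$$\mathbb P\{Z\notin[e^{-1/2},e^{1/2}]\}\le2e^{-\ell},\qquad\mathbb EZ\ge e^{-1/4},\qquad\mathbb EZ^2\le e^{1/2+1/(18\ell)}\le2 .$$

Let $Z'$ be the same quantity for the reference point. Except with probability $2e^{-\ell}$, the number $c=eZ'$ lies in $[e^{1/2},e^{3/2}]$. Condition on such a value.

A trial is accepted with probability $\min\{Z,c\}/c$, whose mean is at least $(1-2e^{-\ell})e^{-2}\ge1/10$. So all trials fail with probability at most $e^{-\ell}$.

An accepted trial has its law reweighted by $\min\{Z,c\}$, whereas an ideal draw is reweighted by $Z$. The distance between these laws is at most

$$\frac{\mathbb E(Z-c)_+}{\mathbb EZ}\le e^{1/4}\sqrt{\mathbb EZ^2\cdot\mathbb P\{Z>e^{1/2}\}}\le2e^{1/4}e^{-\ell/2}.$$

For $\ell\ge3$, the three errors sum to at most $4e^{-\ell/2}$. ∎

## Appendix C. Proof of Lemma 1

The transition density of the ideal chain is

$$P(x,x')=w(x')\int\frac{\gamma(x-y)\gamma(x'-y)}{W(y)}\,dy .$$

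It is reversible with respect to $w$. The density of $x_1$ is at most $M_0w$, where $M_0=(2\pi\nu^2)^{-d/2}/W(z)$. By invariance, the same bound holds for every $x_k$.

Since $\Phi(z)\le0$, Jensen's inequality and (3) give $W(z)\ge\exp(-\frac14-2L\nu\sqrt d/\tau)\ge e^{1/4-d}$. Using $\|x\|\ge\|x\|_1/\sqrt d$, we get

$$M_0e^{1/4}\int e^{-\varepsilon\|x-z\|/(8\tau)}dx\le\Big(\frac{16e\tau\sqrt d}{\sqrt{2\pi}\,\nu\varepsilon}\Big)^d\le\Big(\frac{210L\sqrt{d\ell}}{\varepsilon}\Big)^d\le e^{d\ell},\tag{4}$$

where the last step holds for large $C_0$.

On $G\cup A$ we have $\Phi\ge-a+\frac\varepsilon2\|x-z\|$. With (3) and (4), this gives the bound for $G$.

On $A$ we also have $\Phi\ge a$. Combining the two inequalities with weights $\frac14$ and $\frac34$ gives $\Phi\ge\frac a2+\frac\varepsilon8\|x-z\|$. Since $a/\tau\ge4d\ell$, it follows that $M_0\int_Aw\le e^{-a/(2\tau)+d\ell}\le e^{-d\ell}$. ∎

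## Appendix D. Proof of Lemma 2

**From the flow to isoperimetry.** Let $v$ be a safe descent flow at $z$, and let $G'=\{h\ge-2a,\ \Phi\le3a/2\}$. On $G'$ we have $f^c\le-a/2$ and $\|x-z\|\le7a/\varepsilon<r$. So $G'$ is a compact subset of $U(z)$.

At a point of $G'$, every index attaining the maximum in $h$ is active. For the index $0$, this holds because $f^0=t+h\ge f^0(z)-2a$. For $i\ge1$, it holds because $f^i=h-2a\ge-4a$. Therefore $\langle\nabla\Phi,v\rangle\le-\varepsilon/2$ a.e. on $G'$.

Let $\varphi\ge0$ be Lipschitz and supported in $G'$. Applying (1) to $\varphi e^{-\Phi/\tau}$ gives

$$\int\|\nabla\varphi\|e^{-\Phi/\tau}\ge\Big(\frac\varepsilon{2\tau}-\kappa\Big)\int\varphi e^{-\Phi/\tau}\ge\frac\varepsilon{4\tau}\int\varphi e^{-\Phi/\tau}.$$

By (3), $\int\|\nabla\varphi\|w\ge\frac{\varepsilon}{8\tau}\int\varphi w$. Take $\varphi=g^2$ and use the Cauchy–Schwarz inequality. For every Lipschitz $g$ supported in $G'$, we obtain

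$$\int\|\nabla g\|^2w\ge\frac{\varepsilon^2}{256\tau^2}\int g^2w.\tag{5}$$

**From isoperimetry to the chain.** Define the contraction $Q:L^2(W)\to L^2(w)$ by $Q\psi=\psi*\gamma$. Its adjoint is $Q^*g=((gw)*\gamma)/W$, so the transition operator is $P=QQ^*$.

Let $\psi$ be bounded and put $u=Q\psi$. Then $u(x)=\mathbb E\psi(x+\nu\zeta)$ and $\nu\nabla u(x)=\mathbb E[\psi(x+\nu\zeta)\zeta]$. The variables $1,\zeta_1,\dots,\zeta_d$ are orthonormal, so Bessel's inequality gives $u^2+\nu^2\|\nabla u\|^2\le\psi^2*\gamma$. Integrating against $w$,

$$\int\big(u^2+\nu^2\|\nabla u\|^2\big)w\le\int\psi^2W.\tag{6}$$

Let $\chi$ be the function $1-\frac2a\max\{\Phi-a,-a-h\}$ clipped to $[0,1]$. It equals $1$ on $G$, is supported in $G'$, and satisfies $\nu\|\nabla\chi\|\le4L\nu/a\le1$. Hence

$$\tfrac12\nu^2\|\nabla(\chi u)\|^2\le\nu^2\|\nabla u\|^2+u^2\mathbf 1_{G^c}\quad\text{a.e.}$$

Insert this into (6) and apply (5) to $g=\chi u$:

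$$\int\psi^2W\ge\int_Gu^2w+\frac{\nu^2}2\int\|\nabla(\chi u)\|^2w\ge(1+\omega)\int_Gu^2w .$$

Bounded functions are dense in $L^2(W)$, so $\|\mathbf 1_GP\mathbf 1_G\|=\|\mathbf 1_GQ\|^2\le1/(1+\omega)$.

**Conclusion.** By Lemma 1, the inequality $\ln(1+\omega)\ge\omega/2$ and the choice of $K$,

$$\mathbb P\{x_1,\dots,x_K\in G\}\le M_0\big\langle\mathbf 1_G,(\mathbf 1_GP\mathbf 1_G)^{K-1}\mathbf 1_G\big\rangle_{L^2(w)}\le e^{a/\tau+d\ell-2a/\tau}\le e^{-\ell}.\qquad∎$$

## Appendix E. Proof of Proposition 1 and Theorem 1

**Counting measurements.** We have $a/\tau\le4\ell\bar\kappa r$ and $1/\omega=O(\ell L^2/\varepsilon^2)$. So the number of evaluations is at most

$$E=1+(2+2\Delta/a)K(1+\lceil10\ell\rceil)=O\big(\ell^3(\Delta+\eta)L^2\bar\kappa/\varepsilon^3\big).$$

Each evaluation takes $n=O(1+\ell^3\sigma^2\bar\kappa^2/\varepsilon^2)$ measurements. This gives the bound on $N$.

**Coupling.** By the sub-Gaussian tail bound and the choice of $n$, clipping changes a given evaluation with probability at most $2(m+1)e^{-\ell}$. Couple the real run with the clipped run, and couple each call to Sample with an ideal draw. Apply Fact 1 and Lemmas 1 and 2 conditionally on the start of each stage. With probability $1-O((m+1)Ee^{-\ell/2})$, all of the following hold.

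1. No evaluation is changed by clipping, and every call to Sample agrees with its ideal draw.
2. Every Gaussian step has length at most $\nu(\sqrt d+\sqrt{2\ell})$.
3. No iterate lies in the set $A$ of its stage.
4. In no stage whose center has a safe descent flow does the ideal chain stay in $G$ for $K$ steps.

Let $X\ge2$ be the argument of the logarithm that defines $\ell$. Then $(m+1)E/\delta=O(\ell^3X^2)$ and $e^{\ell/2}=X^{C_0/2}$. So the failure probability is at most $\delta$ for large $C_0$.

**The invariant.** The lemmas require $h(z)\le0$, and with clipped noise this always holds. It holds initially by Assumption 1 and the choice of $t$. A restart at $x_k$ implies $h(x_k)\le-3a/4+\tau/4\le-a/2$, so it holds again after $t$ is lowered.

In particular, $f^c(z)\le-\eta/4$ and $t\ge f^0(z)\ge f^*$. The first level is at most $f^0(x_0)+\tau/2$, so the limit on the number of stages is never exceeded.

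**Safety.** An iterate with $h(x_k)\le-a$ triggers a restart. By item 3, an iterate that does not trigger one lies in $G$, and so has $h<a$. Every measured point is therefore within two Gaussian steps of a point with $h<a$, namely the center or the preceding iterate. By item 2, these steps increase $h$ by at most

$$2L\nu(\sqrt d+\sqrt{2\ell})\le\tau\sqrt d\le a .$$

Hence $f^c\le h-2a<0$ at every measured point.

**Stationarity.** In the last stage no iterate triggers a restart, so all $K$ iterates lie in $G$. By item 4, there is no safe descent flow at the center of that stage, which is the output. ∎

## Appendix F. Proof of Theorem 2

Auxiliary symbols in this appendix are independent of those used for Algorithm 1. The narrow hidden cone comes from Kornowski and Shamir (2022), and the sequential discovery of random directions from Carmon et al. (2020). The multiscale path is in the spirit of Bourgain's (1986) embedding of trees.

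Take $x_0=0$ and set

$$\theta=\frac1{40J},\quad k=32000J^3,\quad L_0=2305J^2,\quad\rho=\frac{32k}{\bar\kappa},\quad T=4\Big\lfloor\frac{\Delta}{24JL_0\varepsilon\rho}\Big\rfloor .$$

Note that $\Delta\bar\kappa/\varepsilon\ge d\Delta/\eta\ge C^2J^8$. For large $C$, the hypotheses therefore give

$$d\ge2k,\qquad L\ge2L_0^2\varepsilon,\qquad32\le T\le2^{J-1},\qquad\rho T\ge16r,\qquad T=\Theta\big(\Delta\bar\kappa/(\varepsilon J^6)\big).$$

Let $u_1,\dots,u_T$ be independent uniform unit vectors in $\mathbb R^k$. For fixed $x$, the spherical cap bound (Ball, 1997) gives

$$\mathbb P\{\langle u_l,x\rangle>\theta\|x\|\}\le e^{-k\theta^2/2}=e^{-10J}=:\beta .$$

So the event $\mathcal O$ that $|\langle u_l,u_{l'}\rangle|\le\theta$ for all $l\ne l'$ has probability at least $1-T^2\beta$.

### F.1 The hard function

For $1\le l\le T$, let $m_l$ be four times the largest power of two dividing $l$. The *age* of $l$ at time $s\ge l$ is $s-l+1$. Call $l$ *alive* at $s$ if its age is at most $m_l$, and put $a_l(s)=\min\{s-l+1,m_l\}$. For integers $g\ge1$ and $s\le T$ we have three counting facts.

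**(a)** At most $2J$ indices are alive at $s$. Indeed, the indices with $m_l=4\cdot2^j$ are spaced $2^{j+1}$ apart, so at most two of them are alive.

**(b)** If $g\le s$, then $\sum_{l=s-g+1}^sa_l(s)\le3Jg$. Indeed, each $j$ contributes at most $(g/2^{j+1}+1)\min\{g,4\cdot2^j\}\le3g$.

**(c)** If $2g\le s$, some alive index has age in $(g,2g]$. Indeed, if $2^j\le g<2^{j+1}$, these $g$ consecutive indices include a multiple of $2^j$, and its $m_l$ exceeds $2g$.

For $0\le i\le s\le T$ and $1\le l\le s$, define

$$p_{i,s}=\sum_{l'=1}^ia_{l'}(s)u_{l'},\qquad S_{l,s}(x)=\langle u_l,x-p_{l-1,s}\rangle-\theta\|x-p_{l-1,s}\| .$$

Each $S_{l,s}$ is concave and $2$-Lipschitz. Call $(i,s)$ *admissible* if $i=0$ or $i$ is alive at $s$. For admissible pairs put

$$F_{i,s}(x)=3J(s-2i)+\|x-p_{i,s}\|+576J\sum_{\substack{1\le l\le i\\ l\text{ alive at }s}}\Big(\frac{a_l(s)}2-\frac34-S_{l,s}(x)\Big)_+ .$$

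These functions are convex, and they are $L_0$-Lipschitz by (a). Let $F_n$ be their minimum over admissible pairs with $i\le n$, and let

$$f_n(x)=\min_{x'}\big\{F_n(x')+8L_0\|x-x'\|^2\big\}.$$

Every minimizer $x'$ is within $1/16$ of $x$. The function $f_n$ is $L_0$-Lipschitz and depends only on $u_1,\dots,u_n$. Write $F=F_T$ and $f=f_T$. Then $f(0)\le0$ and $f\ge-3JT$.

For $x=(x_{\rm I},x_{\rm II})\in\mathbb R^k\times\mathbb R^{d-k}$, the objective is

$$f^0(x)=2L_0\varepsilon\rho\,f(x_{\rm I}/\rho).$$

It is $L$-Lipschitz and satisfies Assumption 1. We say that $x\in\mathbb R^k$ *hits* $l$ if $S_{l,s}(x)>0$ for some $s\in\{l,\dots,T\}$.

### F.2 Flow-stationary points hit a late index

Assume $\mathcal O$. Let $x=p_{i,s}+\sum_{l'}c_{l'}u_{l'}$ with $|c_{l'}|\le1$ and $\sum|c_{l'}|\le2J$. Let $l\le i$ be alive at $s$, with age $a$. By (b), $x-p_{l-1,s}$ is a combination of the $u_{l'}$ whose coefficients have absolute sum at most $5Ja$. The coefficient of $u_l$ is at least $a-1$. Hence

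$$S_{l,s}(x)\ge a-1-10\theta Ja=\tfrac34a-1\ge\tfrac a2-\tfrac34,\tag{7}$$

and the sum in $F_{i,s}(x)$ vanishes. In particular, $F_{i,s}(x')\ge F_{i,s}(p_{i,s})+\|x'-p_{i,s}\|$ for all $x'$.

Every admissible $(i,s)\ne(T,T)$ has an admissible successor $(i',s')$. It is $(i,s-1)$ if $s>i$, and $(i+1,i+1)$ if $s=i$. By (a), $p_{i,s}-p_{i',s'}$ is, up to sign, a sum of at most $2J$ distinct vectors $u_l$. So (7) applies to the successor and gives

$$F_{i',s'}(p_{i,s})\le F_{i,s}(p_{i,s})-3J+2J<F_{i,s}(p_{i,s}).$$

Thus, if $F(x')=F_{i,s}(x')$ and $x'\ne p_{T,T}$, then $x'\neq p_{i,s}$. By convexity, $F$ decreases at rate at least one from $x'$ toward $p_{i,s}$.

Now let $f$ be differentiable at $x$, with $\|x-p_{T,T}\|>1/16$, and let $x'$ attain the minimum defining $f(x)$. Then $\nabla f(x)=16L_0(x-x')$ and $x'\ne p_{T,T}$. The minimality of $x'$ forces $\|\nabla f(x)\|\ge1$.

Moreover, $f-8L_0\|\cdot\|^2$ is concave. So the field $v=-\nabla f/L_0$ satisfies $\|v\|\le1$ and $\operatorname{div}v\ge-16k$.

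Suppose that $x\in\mathbb R^d$ satisfies $\|x_{\rm I}/\rho-p_{T,T}\|\ge r/\rho+1/16$. On $U(x)$, consider the field

$$V(y)=\Big(\frac12v(y_{\rm I}/\rho),\ \frac{y_{\rm II}-x_{\rm II}}{2r}\Big).$$

It satisfies $\|V\|\le1$ and $\langle\nabla f^0,V\rangle\le-\varepsilon$ a.e., and

$$\operatorname{div}V\ge-\frac{8k}\rho+\frac{d-k}{2r}\ge-\frac{\bar\kappa}4+\frac d{4r}\ge-\kappa .$$

The constraint is never active, so $x$ is not flow-stationary.

By (c), some $l>T/2$ is alive at time $T$ with age above $T/4$. By (7), $S_{l,T}(p_{T,T})\ge3T/16-1$. A point that does not hit $l$ is therefore at distance at least $3T/32-1/2\ge r/\rho+1/16$ from $p_{T,T}$. We conclude:

$$\text{on }\mathcal O,\text{ if }x\text{ is flow-stationary, then }x_{\rm I}/\rho\text{ hits some }l>T/2.\tag{8}$$

### F.3 Only the next direction is visible

We show, without using $\mathcal O$, that for $0\le n<T$,

$$\text{if }x\text{ hits no }l>n,\text{ then }f(x)=f_{n+1}(x)\in[f_n(x)-18J,\ f_n(x)].\tag{9}$$

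Let $\|x'-x\|\le1/16$. Let $(i,s)$ be admissible with $i>n$, and put $g=s-n$. There is an admissible pair $(i',s)$ with $i'\le n$ and $s-i'\le2g$. To find it, use (c) if $2g\le s$, and take $i'=0$ otherwise. By (b),

$$F_n(x')-F_{i,s}(x')\le6J(i-i')+\|p_{i,s}-p_{i',s}\|-576J\,\Sigma\le18Jg-576J\,\Sigma,$$

where $\Sigma\ge0$ is the part of the sum in $F_{i,s}(x')$ with $i'<l\le i$.

If $g=1$, then $i=s=n+1$ and the right side is at most $18J$.

If $g\ge2$, apply (c) with $\lfloor g/2\rfloor$. This gives an alive index $l_0>n$ of age at least $\max\{2,g/2\}$. The index $l=\min\{l_0,i\}$ is alive, lies in $(n,i]$, and has age $a\ge\max\{2,g/2\}$. Since $x$ does not hit $l$, we have $S_{l,s}(x')\le1/8$. Hence

$$\Sigma\ge\frac a2-\frac78\ge\frac a{16}\ge\frac g{32},$$

and so $F_n(x')\le F_{i,s}(x')$.

Thus $F=F_{n+1}\in[F_n-18J,F_n]$ on the ball of radius $1/16$ around $x$, which proves (9).

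### F.4 Counting measurements

After rescaling, the algorithm observes $f$ with Gaussian noise of standard deviation $\bar\sigma=\sigma/(2L_0\varepsilon\rho)$. Put $M=\lfloor\bar\sigma^2/(72J)^2\rfloor$, and note that $(M+1)T\le N_*\le2^{J-1}$. Suppose that $N+1<(M+1)T/4$. Fix the random seed of the algorithm, treat its output as query $N+1$, and repeat that query forever.

We answer the queries by a simulation with a counter $n$, initially $0$. On a query $x$, first increase $n$ by one if $n<T/2$ and $x$ hits $n+1$. Then answer $\max\{f_{n+1}(x),f_n(x)-18J\}$ plus noise.

*Skipping ahead is unlikely.* Call a query *lucky* if it hits some $l\ge n+2$, where $n$ is the counter before the query. While the counter is at most $l-2$, the simulation uses only $u_1,\dots,u_{l-1}$. The points $p_{l-1,s}$ also depend only on these vectors. By the cap bound, the first $N+1$ queries include a lucky one with probability at most $(N+1)T^2\beta$.

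*The counter moves slowly.* Let $t_n$ be the number of the query at which the counter becomes $n$, with $t_0=0$ and $t_n=\infty$ if this never happens. For $0\le n<T/2$, call phase $n$ *short* if $t_n<\infty$ and $t_{n+1}\le t_n+M$. If $M=0$, no phase is short.

For $M\ge1$, condition on $u_1,\dots,u_n$ and on the history before the answer to query $t_n$. The vector $u_{n+1}$ is still uniform. Compare two experiments for the next $M$ answers. The first uses the simulation with its counter frozen at $n$. The second answers with $f_n$ plus noise.

The first experiment agrees with the simulation until a later query hits $n+1$. In the second, the queries are independent of $u_{n+1}$, so one of the next $M$ queries hits $n+1$ with probability at most $MT\beta\le1/8$. Given $u_{n+1}$, the Kullback–Leibler divergence between the experiments is at most $M(18J)^2/(2\bar\sigma^2)\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

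Each phase is therefore short with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, fewer than $T/4$ of the $T/2$ phases are short. In that case $t_{T/2}\ge(M+1)T/4>N+1$.

*Conclusion.* Suppose that $t_{T/2}>N+1$, that none of the first $N+1$ queries is lucky, and that $\mathcal O$ holds. Then none of these queries hits an index above the updated counter. By (9), the simulated answers equal the true ones. By (8), the output is not flow-stationary.

The success probability, averaged over the instance and the seed, is thus at most $\frac12+(N+2)T^2\beta<\frac23$. This is a contradiction, so $N\ge(M+1)T/4-1$. Finally,

$$T=\Theta\Big(\frac{\Delta\bar\kappa}{\varepsilon J^6}\Big),\qquad M+1=\Theta\Big(1+\frac{\sigma^2\bar\kappa^2}{\varepsilon^2J^{12}}\Big),$$

which gives $N\ge N_*/(CJ^{18})$ for large $C$. ∎
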